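# Finite element discretization preserves local optimality in state-constrained semilinear elliptic control for most desired states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of a semilinear elliptic equation in a convex polygon or polyhedron. The state is bounded from below on an interior compact set, and there are no control constraints. The problem is discretized by linear finite elements on quasi-uniform meshes. The desired state is drawn from a nondegenerate Gaussian measure, for instance as an arbitrarily small random perturbation of a given function.

We prove that on each sufficiently fine mesh, with probability arbitrarily close to one, the continuous and discrete stationary points below a prescribed norm bound occur in pairs. One member of a pair is a local solution if and only if the other is. In that case the discrete solution satisfies a second order sufficient condition and quadratic growth, is locally unique, and attracts an SQP method quadratically, all with mesh-independent constants. No second order condition and no structure of the active set are assumed. The main step is the convergence in probability of the derivatives of discrete solution maps.

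**Keywords:** optimal control, state constraints, finite elements, second order conditions, local uniqueness, mesh independence

**AMS subject classification:** 49K20, 49K40, 49M25, 65N30

## 1 Introduction

This paper compares the local solutions of a nonconvex state-constrained control problem with those of its finite element discretization. The model problem, called $(\mathbb P)$, is

$$\text{Minimize } J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1a}$$

subject to

$$-\Delta y+d(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1b}$$

$$y(x)\ge y_c(x)\quad\text{for all }x\in\Sigma. \tag{1.1c}$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a convex polygon or polyhedron, and $\Sigma\subset\Omega$ is compact.

For linear state equations the solution is unique, and error estimates are given in [9, 13, 17]. For semilinear equations, convergence of discrete solutions is studied in [15]. Global solutions that satisfy an explicit bound on the adjoint state are treated in [1].

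Closest to our work is that of Neitzel, Pfefferer and Rösch [19]. They prove that a local solution with quadratic growth is approximated with order $h^{2-n/2-\varepsilon}$. They also show that if the Hessian of the Lagrangian is coercive on the whole control space, then so is its discrete counterpart. Their motivation for the second result is local uniqueness and the convergence of SQP methods.

Two questions remain. First, coercivity on the whole space is much stronger than local optimality, so one would like to know what happens near other local solutions. Second, a computation produces a discrete solution, so one needs the converse direction. It is common to test the smallest eigenvalue of the discrete reduced Hessian, see [18]. That test alone does not establish optimality for the continuous problem, see [22].

For smooth equations, both questions are answered near nondegenerate solutions by convergence of the linearizations [6]. State constraints obstruct this approach. The discrete problem has finitely many constraints, and its second order condition involves only the Hessian of the Lagrangian. Conditions of that form are sufficient for $(\mathbb P)$, see [8]. With infinitely many constraints, however, sharp conditions contain an additional curvature term [4, 10, 16]. The discrete problem can imitate this term only through the arrangement of its active nodes, over which we have no control.

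We show that the two problems nevertheless agree for most desired states. Let $y_d$ have a nondegenerate Gaussian distribution, and fix a norm bound $M$ for the controls and a number $\delta>0$. Theorem 2 states that on each sufficiently fine quasi-uniform mesh the following holds with probability at least $1-\delta$.

- Every stationary control of either problem with norm at most $M$ has exactly one stationary control of the other problem nearby.
- One of the two is a local solution if and only if the other is. The sign of the smallest eigenvalue of the discrete reduced Hessian decides which case occurs.
- This eigenvalue stays away from zero, and local solutions have quadratic growth. The constants and radii do not depend on the mesh.

Mesh-independent local quadratic convergence of an SQP method follows. The active set is arbitrary, and no second order condition is assumed. In exchange, the result excludes a small, mesh-dependent set of desired states, whereas the results of [19] apply to every $y_d$ that satisfies their hypotheses.

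The main work lies in Theorem 1, on the derivatives of the discrete solution maps of a convex auxiliary problem. These derivatives converge on average over the data, and we have to exclude oscillations. We do so by showing that the continuous derivative cannot be a nontrivial average of limits of discrete derivatives. This rigidity statement is false for $n=1$.

Several ingredients have earlier origins. Deriving generic nondegeneracy from Sard's theorem goes back at least to [23]. Limits of Dirichlet problems on varying sets contain additional terms [11], and such limits describe generalized derivatives of the second order obstacle problem [21]. Lemma 7 is inspired by the recovery of a measure from its capacity in [12]. To our knowledge, the rigidity statement and its use for discretization are new.

## 2 Analysis of Problem $(\mathbb P)$

### 2.1 General setting

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(\Omega)$, and set

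$$Y:=H^2(\Omega)\cap H_0^1(\Omega),\qquad \|y\|_Y:=\|\Delta y\|.$$

Since $\Omega$ is convex, this norm is equivalent to the $H^2$-norm. The space $Y$ embeds compactly into $C(\bar\Omega)$ and $H_0^1(\Omega)$. We regard $L^2$ as a dense subspace of $Y^*$. For compact $E\subset\Omega$, let

$$Y_E:=\{z\in Y: z=0\text{ on }E\}.$$

**Assumption 1.**

- $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $\Sigma\subset\Omega$ is compact and nonempty.
- $\nu>0$ and $y_c\in C(\bar\Omega)$.
- $d(x,y)$ is measurable in $x$ and of class $C^2$ in $y$, with $d_y\ge0$. The functions $d(\cdot,0)$, $d_y(\cdot,0)$ and $d_{yy}(\cdot,0)$ are bounded. On bounded intervals, $d_{yy}$ is Lipschitz in $y$, uniformly in $x$.

**Assumption 2.** The law $\gamma$ of $y_d$ is a Gaussian measure on $L^2$ with arbitrary mean and injective covariance operator.

We fix an orthonormal eigenbasis $(e_j)$ of the covariance. In this basis, $\gamma$ is a product of nondegenerate one-dimensional Gaussians. The variances may be arbitrarily small and may decay arbitrarily fast.

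### 2.2 Stationary points

Let $G:L^2\to Y$ be the control-to-state map, which is of class $C^2$, see [19, Section 2.2]. Put

$$f(u):=J(G(u),u),\qquad \mathcal L(u,\mu):=f(u)+\langle\mu,y_c-G(u)\rangle .$$

Local solutions are understood in the sense of $L^2$, and primes on $\mathcal L$ refer to $u$.

**Definition 1.** A feasible control $u$ is *stationary* if $\mathcal L'(u,\mu)=0$ for a measure $\mu\ge0$ supported in the active set $\{x\in\Sigma:G(u)(x)=y_c(x)\}$.

We use the state as the optimization variable. The inverse of $G$ is $\mathcal U(y):=-\Delta y+d(\cdot,y)$, so $(\mathbb P)$ amounts to minimizing

$$F(y):=J(y,\mathcal U(y))\quad\text{over}\quad K:=\{y\in Y:y\ge y_c\text{ on }\Sigma\}.$$

Fix $\hat y\in Y$ with $\hat y\ge y_c+1$ on $\Sigma$. This is a Slater point. By the multiplier rule [7], $\mathcal U(y)$ is stationary if and only if

$$y\in K,\qquad F'(y)(w-y)\ge0\quad\text{for all }w\in K. \tag{2.1}$$

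We then call $y$ stationary as well. Every local solution is stationary.

## 3 The Discretized Problem $(\mathbb P_h)$

**Assumption 3.** The meshes are conforming, shape regular and quasi-uniform simplicial meshes of size $h$. The constraint is imposed on nonempty sets $\Sigma_h$ of interior nodes that converge to $\Sigma$ in the Hausdorff distance.

Assumptions 1–3 hold throughout, and $h$ is always taken sufficiently small. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Denote the nodal interpolant, the $L^2$-projection and the Ritz projection onto $V_h$ by $I_h$, $\Pi_h$ and $R_h$. We use the standard estimates [5]

$$\|z-R_hz\|_{H^1}\le ch\|z\|_Y,\qquad \|z-R_hz\|_\infty\le ch^{2-n/2}\|z\|_Y. \tag{3.1}$$

### 3.1 The discrete optimal control problem

The discrete state $y_h=G_h(u)\in V_h$ solves

$$(\nabla y_h,\nabla\varphi)+(d(\cdot,y_h),\varphi)=(u,\varphi)\quad\text{for all }\varphi\in V_h.$$

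The discrete problem is

$$\text{Minimize } f_h(u):=J(G_h(u),u)\quad\text{subject to }u\in L^2,\quad G_h(u)\ge y_c\text{ on }\Sigma_h. \tag{$\mathbb P_h$}$$

We have $G_h(u)=G_h(\Pi_hu)$ and $f_h(u)=f_h(\Pi_hu)+\frac\nu2\|u-\Pi_hu\|^2$. Restricting the controls to piecewise linear functions, as in [19], therefore changes neither the stationary points nor the local solutions.

The Lagrangian $\mathcal L_h$ and stationarity are defined as before. A stationary control $u$ has a unique multiplier $\mu$, which is a combination of Dirac measures at the active nodes. *Strict complementarity* means that all these nodes have positive weight. We set

$$\lambda_h(u):=\inf\{\mathcal L_h''(u,\mu)v^2:\ \|v\|=1,\ G_h'(u)v=0\text{ at the active nodes}\}. \tag{3.2}$$

Under strict complementarity, $\lambda_h(u)>0$ is the usual second order sufficient condition of nonlinear programming.

To pose both problems in $Y$, define

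$$\mathcal U_h(y):=-\Delta y+\Pi_hd(\cdot,R_hy),\qquad F_h(y):=J(R_hy,\mathcal U_h(y)),$$

$$K_h:=\{y\in Y:R_hy\ge y_c\text{ on }\Sigma_h\}.$$

The index $h=0$, usually omitted, refers to the continuous problem, with $R_0=\Pi_0=I$ and $\Sigma_0=\Sigma$.

**Lemma 1.** *The map $\mathcal U_h:Y\to L^2$ is a $C^2$-diffeomorphism with $G_h\circ\mathcal U_h=R_h$. On bounded sets, and uniformly in $h\ge0$, the following holds.*

*(a) The maps $\mathcal U_h$, $\mathcal U_h'$, $\mathcal U_h''$ and $\mathcal U_h^{-1}$ are bounded and Lipschitz.*

*(b) As $h\to0$, $\mathcal U_h$ and its first two derivatives converge uniformly to those of $\mathcal U$.*

*(c) The Hessian $F_h''$ does not depend on $y_d$, and*

$$\big|F_h''(y)z^2-\nu\|z\|_Y^2\big|\le c\|z\|_Y\|R_hz\|\quad\text{for all }z\in Y. \tag{3.3}$$

*Proof.* The function $R_hy$ solves the discrete state equation with right-hand side $\mathcal U_h(y)$. The inverse of $\mathcal U_h$ is

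$$u\mapsto(-\Delta)^{-1}\big(u-\Pi_hd(\cdot,G_h(u))\big).$$

The maps $G_h$ are of class $C^2$ and uniformly bounded in $L^\infty$ on bounded sets [19, Section 3.1]. By monotonicity they are uniformly Lipschitz in $L^2$. Together with Assumption 1 and (3.1), this gives (a).

For (b), estimate (3.1) lets us replace $R_h$ by the identity. For $y,z_1,z_2$ in bounded subsets of $Y$, the functions $d(\cdot,y)$, $d_y(\cdot,y)z_1$ and $d_{yy}(\cdot,y)z_1z_2$ form relatively compact subsets of $L^2$. On such sets $\Pi_h\to I$ uniformly.

Finally, (c) follows from $\|R_hz\|_\infty\le c\|z\|_Y$ and

$$F_h''(y)z^2=\|R_hz\|^2+\nu\|-\Delta z+\Pi_h(d_yR_hz)\|^2+\nu\big(\mathcal U_h(y),\Pi_h(d_{yy}(R_hz)^2)\big),$$

where the derivatives of $d$ are evaluated at $R_hy$. □

Thus $(\mathbb P_h)$ is the minimization of $F_h$ over $K_h$, and the analogue of (2.1) holds. The function $\mathcal L_h(\mathcal U_h(\cdot),\mu)-F_h$ is affine. At a stationary control $u=\mathcal U_h(y)$, the chain rule therefore gives

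$$\mathcal L_h''(u,\mu)v^2=F_h''(y)z^2,\qquad G_h'(u)v=R_hz,\qquad\text{where }v=\mathcal U_h'(y)z. \tag{3.4}$$

### 3.2 Multiplication by smooth functions

The Ritz projection does not commute with multiplication. The next lemma shows that, near a set where the limit function vanishes, the defect can be removed at negligible cost.

**Lemma 2.** *Let $E\subset\Omega$ be compact, and let $E_h$ be sets of nodes that eventually lie in every neighborhood of $E$. Let $\chi\in C^\infty(\bar\Omega)$, and let $z_h\rightharpoonup z$ in $Y$ with $z\in Y_E$. Then there are $r_h\to0$ in $Y$ such that*

$$R_h(\chi z_h-r_h)=\chi R_hz_h\quad\text{on }E_h.$$

*Proof.* For $v\in V_h$ and each cell $T$, the second derivatives of $v$ vanish on $T$. Hence

$$\|\chi v-I_h(\chi v)\|_{L^2(T)}+h\|\nabla(\chi v-I_h(\chi v))\|_{L^2(T)}\le c_\chi h^2\|v\|_{H^1(T)}. \tag{3.5}$$

For $v,\varphi\in V_h$, integration by parts gives

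$$(\nabla(\chi v),\nabla\varphi)-(\nabla v,\nabla(\chi\varphi))=-(2\nabla\chi\cdot\nabla v+v\Delta\chi,\varphi).$$

With (3.5) and the inverse estimate for $\varphi$, we obtain

$$\big|(\nabla I_h(\chi v),\nabla\varphi)-(\nabla v,\nabla I_h(\chi\varphi))\big|\le c_\chi\|v\|_{H^1(\operatorname{supp}\varphi)}\|\varphi\|. \tag{3.6}$$

Set $g_h:=R_h(\chi z_h)-I_h(\chi R_hz_h)$. By (3.1) and (3.5), $\|g_h\|_{H^1}\le c_\chi h\|z_h\|_Y$. Moreover,

$$(\nabla R_h(\chi z_h),\nabla\varphi)-(\nabla R_hz_h,\nabla I_h(\chi\varphi))=(-\Delta z_h,\chi\varphi-I_h(\chi\varphi))-(2\nabla\chi\cdot\nabla z_h+z_h\Delta\chi,\varphi).$$

Applying (3.6) to $v=R_hz_h$ and using (3.1) and (3.5), we find

$$|(\nabla g_h,\nabla\varphi)|\le c_\chi\big(\|z_h\|_{H^1(\operatorname{supp}\varphi)}+h\|z_h\|_Y\big)\|\varphi\|. \tag{3.7}$$

Let $\omega\subset\Omega$ be an open neighborhood of $E$. Choose $\zeta\in C_c^\infty(\omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $E$. Apply (3.6) with $\zeta$ and $g_h$, and then (3.7) with the test function $I_h(\zeta\varphi)$. Since $\|I_h(\zeta\varphi)\|\le c\|\varphi\|$, for small $h$ we get

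$$|(\nabla I_h(\zeta g_h),\nabla\varphi)|\le\big(c_\chi\|z_h\|_{H^1(\omega)}+c_{\chi,\zeta}h\|z_h\|_Y\big)\|\varphi\|.$$

Define $r\in Y$ by $-\Delta r\in V_h$ and $(-\Delta r,\varphi)=(\nabla I_h(\zeta g_h),\nabla\varphi)$ for all $\varphi\in V_h$. Then $R_hr=I_h(\zeta g_h)$, which equals $g_h$ on $E_h$. Also, $\|r\|_Y$ is bounded by the bracket in the last display.

Let $r_h$ be the element of least norm with $R_hr_h=g_h$ on $E_h$. We have shown that $\limsup\|r_h\|_Y\le c_\chi\|z\|_{H^1(\omega)}$. Both $z$ and $\nabla z$ vanish almost everywhere on $E$. Letting $\omega$ shrink to $E$ completes the proof. □

### 3.3 A convex auxiliary problem and its derivative

Fix $\Lambda\ge\|\hat y\|_Y$ and put $\mathbb B:=\{y\in Y:\|y\|_Y\le\Lambda\}$. Let $P$ be the orthogonal projection of $L^2$ onto $X:=\operatorname{span}\{e_1,\dots,e_k\}$, and define

$$\Phi_h(y):=\frac12\|R_hy\|^2+\frac\nu2\|\mathcal U_h(y)\|^2+\frac\rho2\|PR_hy\|^2.$$

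By (3.3), we can choose $\rho>0$ such that $F_h''(y)z^2\ge\frac{3\nu}4\|z\|_Y^2-\rho\|R_hz\|^2$ on $\mathbb B$. The norm of $I-P:H_0^1(\Omega)\to L^2$ tends to zero as $k\to\infty$. We can therefore fix $k$, independently of $h$, such that

$$\Phi_h''(y)z^2\ge\frac\nu2\|z\|_Y^2\quad\text{for all }y\in\mathbb B,\ z\in Y. \tag{3.8}$$

For $\xi\in L^2$, set

$$S_h(\xi):=\operatorname*{argmin}_{y\in K_h\cap\mathbb B}\ \Phi_h(y)-(\xi,R_hy),\qquad \Psi_h(\xi):=\xi-\rho PR_hS_h(\xi).$$

**Lemma 3.** *The maps $S_h$ and $\Psi_h$ are Lipschitz, uniformly in $h\ge0$. As $h\to0$, they converge to $S$ and $\Psi$ uniformly on bounded sets. A point $y$ with $\|y\|_Y<\Lambda$ is stationary for $(\mathbb P_h)$ if and only if*

$$y=S_h(\xi),\qquad\Psi_h(\xi)=y_d \tag{3.9}$$

*for some $\xi$. In that case $\xi=y_d+\rho PR_hy$.*

*Proof.* Lipschitz continuity follows from (3.8).

For convergence we use two-way feasibility, as in [17, 19]. The functions in $\mathbb B$ are equicontinuous. By (3.1) and Assumption 3, the numbers $\min_{\Sigma_h}(R_hy-y_c)$ and $\min_\Sigma(y-y_c)$ differ by at most some $t_h\to0$, uniformly on $\mathbb B$. Hence $y\mapsto(1-t_h)y+t_h\hat y$ maps each of the sets $K\cap\mathbb B$ and $K_h\cap\mathbb B$ into the other.

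For bounded $\xi$, the objectives are uniformly Lipschitz and converge uniformly on $\mathbb B$. The image of $S_h(\xi)$ under this map is therefore optimal for $h=0$ up to a uniformly vanishing error in the objective. Now (3.8) gives the convergence.

The last assertion follows from the convexity of $\Phi_h$ on $\mathbb B$ and the identity

$$F_h'(y)z=\Phi_h'(y)z-(y_d+\rho PR_hy,R_hz). \tag{3.10}$$

□

Let $E_h(\xi):=\{x\in\Sigma_h:R_hS_h(\xi)(x)=y_c(x)\}$. On the open set $O_h:=\{\xi:\|S_h(\xi)\|_Y<\Lambda\}$, there is a measure $\mu_h(\xi)\ge0$ supported in $E_h(\xi)$ with

$$\Phi_h'(S_h(\xi))v-(\xi,R_hv)=\langle\mu_h(\xi),R_hv\rangle\quad\text{for all }v\in Y. \tag{3.11}$$

Write $b_h:=\Phi_h''(S_h(\xi))$. For $h>0$, put

$$Z_h(\xi):=\{z\in Y:R_hz=0\text{ on }E_h(\xi)\},$$

and define $A_h(\xi):Y^*\to Z_h(\xi)$ by

$$b_h(A_h(\xi)\ell,v)=\langle\ell,v\rangle\quad\text{for all }v\in Z_h(\xi).$$

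By (3.8), $\|A_h(\xi)\|\le2/\nu$. The map $A_h$ is Borel measurable, since there are only finitely many possible active sets.

A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure [20]. This applies to each $S_h$. Differentiability is understood in this sense below.

**Lemma 4.** *Let $S_h$ be differentiable at $\xi\in O_h$, and let $\theta\in L^2$. Then $R_hS_h'(\xi)\theta=0$ on $E_h(\xi)$. If $h>0$, then $S_h'(\xi)\theta=A_h(\xi)R_h^*\theta$, and $\mu_h(\xi)$ has positive weight at every node of $E_h(\xi)$.*

*Proof.* Put $z=S_h'(\xi)\theta$. For $x\in E_h(\xi)$, the function $t\mapsto R_hS_h(\xi+t\theta)(x)$ has a minimum at $t=0$. Hence $R_hz(x)=0$.

Let $h>0$. Differentiating (3.11) gives

$$b_h(z,v)-(\theta,R_hv)=\langle\mu_h'(\xi)\theta,R_hv\rangle .$$

The nodal weights are nonnegative, so a weight that vanishes at $\xi$ has zero derivative there. In particular, the right-hand side is zero for $v\in Z_h(\xi)$, which proves the formula for $z$.

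Suppose that the weight of an active node vanishes. Choose $v$ orthogonal to $Z_h(\xi)$ with respect to $b_h$, such that $R_hv$ is one at this node and zero at the other active nodes. Taking $\theta=R_hv$ gives $\|R_hv\|^2=0$, a contradiction. □

For $h=0$ we do not need a formula for the derivative. The following symmetry suffices.

**Lemma 5.** *For $\gamma$-almost every $\xi\in O$, all $\theta_1,\theta_2\in L^2$ and all $\chi\in C^\infty(\bar\Omega)$,*

$$\langle\mu'(\xi)\theta_1,\chi S'(\xi)\theta_2\rangle=\langle\mu'(\xi)\theta_2,\chi S'(\xi)\theta_1\rangle . \tag{3.12}$$

*Proof.* By (3.11), $\mu:O\to Y^*$ is Lipschitz and is differentiable wherever $S$ is. Let $\partial_j$ denote the derivative in the direction $e_j$. Lemma 4 gives $\langle\mu,\chi\partial_jS\rangle=0$ almost everywhere in $O$.

On the intersection of $O$ with a plane parallel to $e_i$ and $e_j$, we have

$$\partial_i\langle\mu,\chi\partial_jS\rangle-\partial_j\langle\mu,\chi\partial_iS\rangle=\langle\partial_i\mu,\chi\partial_jS\rangle-\langle\partial_j\mu,\chi\partial_iS\rangle$$

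in the sense of distributions. This is the product rule if $S$ is smooth, and it follows for Lipschitz $S$ by mollification. By Fubini's theorem, the left-hand side vanishes on almost every such plane.

Outside one null set, (3.12) thus holds for all pairs $e_i,e_j$ and all polynomials $\chi$ with rational coefficients. The general case follows by density in $L^2$ and $C^2(\bar\Omega)$. □

## 4 Convergence Analysis of the Derivatives

We now prove that $S_h'$ converges to $S'$ in probability. The argument has three steps:

- We construct partitions of unity near the active set that are stable in $Y$.
- We use them to show that $S'(\xi)$ is not a nontrivial average of limits of discrete derivatives.
- We apply this to the Young measure generated by the discrete derivatives.

### 4.1 Auxiliary results

Let $E\subset\Omega$ be compact. Fix $\phi\in C_c^\infty((-1,1)^n)$ with $\sum_{m\in\mathbb Z^n}\phi(\cdot-m)^2=1$. For an integer $L$ and indices $i=(j,m)$ with $L\le j<2L$ and $m\in\mathbb Z^n$, set

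$$\phi_i(x):=\phi(2^jx-m),\qquad\chi_i:=L^{-1/2}\phi_i .$$

The squares of all the $\chi_i$ sum to one. Let $\mathcal I_L$ be the finite set of indices with $\operatorname{supp}\chi_i\cap E\ne\emptyset$. Then $\sum_{i\in\mathcal I_L}\chi_i^2=1$ in a neighborhood of $E$. Using $L$ scales at once compensates for a logarithmic loss in two dimensions.

**Lemma 6.** *For large $L$ and arbitrary $w_i\in Y_E$, the function $w=\sum_{i\in\mathcal I_L}\chi_iw_i$ satisfies*

$$\|w\|_Y+4^L\|w\|\le c\Big(\sum_{i\in\mathcal I_L}\|w_i\|_Y^2\Big)^{1/2},$$

*with $c$ independent of $L$.*

*Proof.* For large $L$, the cubes $\omega_i=2^{-j}(m+(-1,1)^n)$, $i\in\mathcal I_L$, lie in $\Omega$. Choose $x_i\in E\cap\omega_i$. Let $a_i$ be the mean of $\nabla w_i$ over $\omega_i$, and put $p_i(x)=a_i\cdot(x-x_i)$.

The function $w_i-p_i$ vanishes at $x_i$, and its gradient has mean zero on $\omega_i$. Poincaré's inequality, the embedding of $H^2$ into the continuous functions, and scaling give

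$$\|\nabla^s(w_i-p_i)\|_{L^2(\omega_i)}\le c\,2^{j(s-2)}\|w_i\|_Y,\qquad s=0,1,2. \tag{4.1}$$

Furthermore,

$$|a_i|^2\le c\,j\,2^{j(n-2)}\|w_i\|_Y^2. \tag{4.2}$$

For $n=3$, this follows from Hölder's inequality and $H^1\subset L^6$. For $n=2$, use $\|v\|_{L^q}\le c\sqrt q\,\|v\|_{H^1}$ with $q=j$.

With sums taken over the indices in $\mathcal I_L$ of level $j$, define

$$\beta_j^2=\sum\|w_i\|_Y^2,\qquad g_j=\sum\phi_i(w_i-p_i),\qquad k_j=\sum\phi_ip_i .$$

The cubes of one level have bounded overlap, so (4.1) and (4.2) imply

$$\|\nabla^sg_j\|\le c\,2^{j(s-2)}\beta_j\quad(s\le2),\qquad \|\nabla^sk_j\|\le c\sqrt L\,2^{j(s-2)}\beta_j\quad(s\le3).$$

Since $w=L^{-1/2}\sum_j(g_j+k_j)$, the case $s=0$ gives the bound for $\|w\|$. By the Cauchy–Schwarz inequality,

$$\Big\|L^{-1/2}\sum_jg_j\Big\|_Y^2\le c\sum_j\beta_j^2.$$

For $j\le j'$, integration by parts yields

$$|(\Delta k_j,\Delta k_{j'})|=|(\nabla\Delta k_j,\nabla k_{j'})|\le cL\,2^{j-j'}\beta_j\beta_{j'}.$$

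Summing over $j$ and $j'$, we obtain $\|L^{-1/2}\sum_jk_j\|_Y^2\le c\sum_j\beta_j^2$. □

For the rest of this subsection and the next, fix $\xi\in O$ and write $E=E(\xi)$, $E_h=E_h(\xi)$ and $Z_h=Z_h(\xi)$. By Lemma 3 and (3.1), $R_hS_h(\xi)\to S(\xi)$ uniformly. Hence $E_h$ eventually lies in every neighborhood of $E$.

We equip $Y$ with the inner product $b=\Phi''(S(\xi))$ and its norm $\|\cdot\|_b$. By (3.3),

$$\|v_h\|_b^2-\nu\|\Delta v_h\|^2\to0\quad\text{whenever }v_h\rightharpoonup0\text{ in }Y. \tag{4.3}$$

Let $C_h$ be the $b$-orthogonal projection onto $Z_h$.

**Definition 2.** A *limit operator* is a limit of $C_h$ in the weak operator topology along some sequence $h\to0$.

Limit operators are self-adjoint and satisfy $0\le C\le I$, but they need not be projections. For any self-adjoint $C$ with $0\le C\le I$, define $q_C(v):=b(v,v-Cv)$ and

$$Q_C(z):=\sup_{v\in Y}\big[2b(v,z)-b(v,Cv)\big]-\|z\|_b^2=\sup_{w\in Y}\big[q_C(z+w)-\|w\|_b^2\big]. \tag{4.4}$$

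The two expressions agree by the substitution $v=z+w$. The second shows that $Q_C\ge q_C\ge0$ and that $Q_C$ is weakly lower semicontinuous. The first supremum is attained at $v$ if and only if $Cv=z$. In particular,

$$Q_C(Cv)=b(Cv,v-Cv). \tag{4.5}$$

One may think of $Q_C(z)$ as the additional energy needed to make $z$ vanish at the active nodes. It takes the place of the curvature term. It depends nonlinearly on $C$, but the next lemma bounds it by expressions that are affine in $C$.

**Lemma 7.** *Let $C$ be a limit operator with range in $Y_E$. Then*

$$Q_C(v)\le\liminf_{L\to\infty}\sum_{i\in\mathcal I_L}q_C(\chi_iv)\quad\text{for all }v\in Y_E.$$

*Proof.* Fix $L$ and denote the sum by $\sigma_L$. For $i\in\mathcal I_L$, put

$$v_i=\chi_iv,\qquad z_i=Cv_i,\qquad w_i=v_i-z_i,\qquad z_{i,h}=C_hv_i .$$

Then $z_i,w_i\in Y_E$, and $z_{i,h}\rightharpoonup z_i$ along the sequence that defines $C$. Both $(I-C)^2$ and $C-C^2$ are bounded by $I-C$. Therefore

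$$\|w_i\|_b^2\le q_C(v_i),\qquad \lim_{h\to0}\|z_{i,h}-z_i\|_b^2=b(v_i,Cv_i)-\|Cv_i\|_b^2\le q_C(v_i). \tag{4.6}$$

The function $\chi_0=1-\sum_i\chi_i^2$ vanishes near $E$. Applying Lemma 2 to each product, we find $r_h\to0$ in $Y$ such that

$$z_h:=\chi_0v+\sum_i\chi_iz_{i,h}-r_h\in Z_h .$$

The weak limit of $z_h$ is $z=v-w^L$, where $w^L=\sum_i\chi_iw_i$.

The differences $z_{i,h}-z_i$ tend to zero in $H^1$. Using (4.3), the pointwise Cauchy–Schwarz inequality with $\sum_i\chi_i^2\le1$, and (4.6), we obtain

$$\limsup_{h\to0}\|z_h-z\|_b^2=\limsup_{h\to0}\nu\Big\|\sum_i\chi_i\Delta(z_{i,h}-z_i)\Big\|^2\le\sigma_L .$$

Since $z_h\in Z_h$, we have $2b(v',z_h)-b(v',C_hv')\le\|z_h\|_b^2$ for every $v'\in Y$. Passing to the limit and taking the supremum over $v'$ gives

$$Q_C(v-w^L)\le\limsup_{h\to0}\|z_h\|_b^2-\|z\|_b^2=\limsup_{h\to0}\|z_h-z\|_b^2\le\sigma_L .$$

We may assume that $\liminf\sigma_L$ is finite, and we pass to a subsequence that attains it. By (4.6) and Lemma 6, $w^L$ is then bounded in $Y$ and tends to zero in $L^2$. Thus $w^L\rightharpoonup0$ in $Y$, and the weak lower semicontinuity of $Q_C$ proves the assertion. □

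### 4.2 Rigidity

**Proposition 1.** *Let $\pi$ be a Borel probability measure for the weak operator topology that is concentrated on limit operators. Suppose that $\bar C=\int C\,d\pi(C)$ has range in $Y_E$ and satisfies*

$$b(v_1-\bar Cv_1,\chi\bar Cv_2)=b(v_2-\bar Cv_2,\chi\bar Cv_1) \tag{4.7}$$

*for all $v_1,v_2\in Y$ and $\chi\in C^\infty(\bar\Omega)$. Then $\pi$ is the Dirac measure at $\bar C$.*

*Proof.* For $x\in E$, let $g_x\in Y$ represent evaluation at $x$ with respect to $b$. Then

$$\int b(g_x,Cg_x)\,d\pi=(\bar Cg_x)(x)=0.$$

Since $C\ge0$, it follows that $Cg_x=0$ for $\pi$-almost every $C$. Apply this to a countable dense subset of $E$. By self-adjointness, almost every $C$ has range in $Y_E$.

Fix $v\in Y$, and put $z=\bar Cv$ and $w=v-z$. Let $\chi^*$ be the $b$-adjoint of multiplication by $\chi$. Identity (4.7) states that

$$(I-\bar C)\chi\bar C=\bar C\chi^*(I-\bar C).$$

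Consequently $\bar C(\chi z+\chi^*w)=\chi z$, and (4.5) gives

$$0\le q_{\bar C}(\chi z)\le Q_{\bar C}(\chi z)=b(\chi z,\chi^*w)=b(\chi^2z,w).$$

We sum this over all $\chi_i$ of the levels $L\le j<2L$. Only finitely many are nonzero on $\bar\Omega$, and their squares sum to one. Dropping the terms outside $\mathcal I_L$ on the left, we find

$$\sum_{i\in\mathcal I_L}q_{\bar C}(\chi_iz)\le b(z,w).$$

The map $C\mapsto q_C$ is affine. Lemma 7 and Fatou's lemma therefore yield

$$\int Q_C(z)\,d\pi(C)\le\liminf_{L\to\infty}\sum_{i\in\mathcal I_L}q_{\bar C}(\chi_iz)\le b(z,w). \tag{4.8}$$

On the other hand, (4.4) gives

$$Q_C(z)\ge2b(v,z)-b(v,Cv)-\|z\|_b^2,$$

and the integral of the right-hand side equals $b(z,w)$. By (4.8), equality holds for almost every $C$. The first supremum in (4.4) is then attained at $v$, which means that $Cv=z=\bar Cv$. Letting $v$ run through a countable dense subset of $Y$ completes the proof. □

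**Remark 1.** Proposition 1 fails for $n=1$. Let $E=\{0\}$ be an interior point, and let $E_h$ consist alternately of one node and of two adjacent nodes tending to $0$. The limit operators are the projections $C_1$ and $C_2$ onto $\{z(0)=0\}$ and $\{z(0)=z'(0)=0\}$.

We have $C_1-C_2=b(e,\cdot)e$ for a unit vector $e\in Y_E$, and on $Y_E$ the functional $b(e,\cdot)$ is a multiple of $z\mapsto z'(0)$. For $\bar C=tC_1+(1-t)C_2$, both sides of (4.7) equal

$$t(1-t)\,\chi(0)\,b(e,v_1)\,b(e,v_2).$$

Thus every mixture of $C_1$ and $C_2$ satisfies the hypotheses.

### 4.3 Convergence result

**Theorem 1.** *For every $\theta\in L^2$,*

$$\|R_hS_h'(\xi)\theta-S'(\xi)\theta\|_\infty\to0\quad\text{in $\gamma$-measure on }O\text{ as }h\to0 .$$

*Moreover, $S'(\xi)$ is symmetric as an operator on $L^2$ for almost every $\xi\in O$.*

*Proof.* It suffices to find a subsequence with the convergence property in every sequence $h\to0$. The maps $A_h$ take values in the ball of radius $2/\nu$ in $\mathcal L(Y^*,Y)$. This ball is compact and metrizable in the weak operator topology.

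We use the fundamental theorem on Young measures for maps into a compact metric space, see [2]. It provides a subsequence and probability measures $\pi_\xi$ with the following properties.

- For every continuous function $\psi$, $\psi(A_h)$ converges weakly-$*$ in $L^\infty(O,\gamma)$ to $\xi\mapsto\int\psi\,d\pi_\xi$.
- For almost every $\xi$, the measure $\pi_\xi$ is concentrated on the cluster points of $A_h(\xi)$.
- If almost every $\pi_\xi$ is a Dirac measure, then $A_h$ converges in measure to the corresponding point.

Let $\bar A(\xi)$ be the barycenter of $\pi_\xi$. The functions $\xi\mapsto(S_h(\xi),e_i)$ are uniformly Lipschitz and converge pointwise. On each line in the direction $e_j$, their derivatives therefore converge weakly-$*$. By Fubini's theorem and dominated convergence,

$$(S_h'(\cdot)e_j,e_i)\overset{*}{\rightharpoonup}(S'(\cdot)e_j,e_i)\quad\text{in }L^\infty(\gamma).$$

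Every $\xi\in O$ eventually belongs to $O_h$, and $R_h^*e_j\to e_j$ in $Y^*$. Lemma 4 now shows that, for almost every $\xi\in O$,

$$\bar A(\xi)\theta=S'(\xi)\theta\quad\text{for all }\theta\in L^2. \tag{4.9}$$

In particular, $S'(\xi)$ is symmetric.

Fix such a $\xi$ at which the second property above and Lemma 5 also hold. Let $B:Y\to Y^*$ be the operator associated with $b$. Lemmas 1 and 3 give $b_h\to b$ in norm. For $v\in Y$ and $v'\in Z_h$,

$$b(A_hBv-C_hv,v')=(b-b_h)(A_hBv,v'),$$

so $\|A_hB-C_h\|\to0$. The image of $\pi_\xi$ under $A\mapsto AB$ is therefore concentrated on limit operators, and its barycenter is $\bar C=\bar AB$.

For $v=B^{-1}\theta$ with $\theta\in L^2$, equations (4.9) and (3.11) give

$$\bar Cv=S'(\xi)\theta,\qquad B(v-\bar Cv)=-\mu'(\xi)\theta .$$

Such elements $v$ are dense in $Y$. Hence $\bar C$ has range in $Y_E$ by Lemma 4, and it satisfies (4.7) by Lemma 5. Proposition 1 shows that $\pi_\xi$ is a Dirac measure.

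It follows that $A_h\to\bar A$ in measure for the weak operator topology. The assertion now follows from Lemma 4, the compact embedding $Y\subset C(\bar\Omega)$, and (3.1). □

## 5 Second Order Conditions and Local Solutions of $(\mathbb P_h)$

### 5.1 Auxiliary results

The map $\Psi_h$ preserves each slice $\xi+X$. Its derivative along the slice is

$$D_h(\xi):=I-\rho PR_hS_h'(\xi)|_X\in\mathcal L(X).$$

These matrices are uniformly bounded. By Theorem 1, $D_h\to D$ in $\gamma$-measure on $O$, and $D$ is symmetric almost everywhere on $O$.

Put $O':=\{\xi:\|S(\xi)\|_Y\le\Lambda-1\}$.

**Definition 3.** Let $\kappa,s,h>0$. A point $\xi\in O'$ is *regular* if $S$ and $S_h$ are differentiable at $\xi$, the matrix $D(\xi)$ is symmetric with all eigenvalues of modulus at least $\kappa$, and

$$\|\Psi_{h'}(\xi+x)-\Psi_{h'}(\xi)-D(\xi)x\|\le\frac\kappa8\|x\| \tag{5.1}$$

for $h'\in\{0,h\}$ and all $x\in X$ with $\|x\|\le s$.

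**Lemma 8.** *For every $\delta>0$ there are $\kappa,s,h_0>0$ such that the following holds for $0<h\le h_0$. For all $y_d$ outside a set of $\gamma$-measure at most $\delta/2$, every $\xi\in O'$ with $\Psi(\xi)=y_d$ or $\Psi_h(\xi)=y_d$ is regular.*

*Proof.* Let $W\subset L^2$ be a Borel set. Its image $\Psi_{h'}(W)$ is a Souslin set and hence $\gamma$-measurable. Let $g$ be the Gaussian density on $X$. Since $\Psi_{h'}-I$ is uniformly bounded,

$$g(P\Psi_{h'}(\xi))\le ce^{c\|P\xi\|}g(P\xi).$$

The area formula [14] on each slice, Fubini's theorem and the Cauchy–Schwarz inequality give

$$\gamma(\Psi_{h'}(W))\le c\int_We^{c\|P\xi\|}|\det D_{h'}|\,d\gamma\le c\Big(\int_W|\det D_{h'}|^2\,d\gamma\Big)^{1/2}. \tag{5.2}$$

In particular, $\gamma(\Psi_{h'}(W))\le c\,\gamma(W)^{1/2}$, and null sets are mapped to null sets. Up to a null set, we cover the nonregular points of $O'$ by three sets.

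Let $W^1\subset O'$ be the set where $D$ has an eigenvalue of modulus less than $\kappa$. There $|\det D|\le c\kappa$. By (5.2) and Theorem 1, both images of $W^1$ have measure at most $c\kappa+o(1)$ as $h\to0$.

Let $W^2\subset O'$ be the set where (5.1) fails for $h'=0$ with $\kappa/16$ in place of $\kappa/8$. For Lipschitz maps on the finite-dimensional space $X$, Gâteaux and Fréchet differentiability coincide. Hence $\gamma(W^2)\to0$ as $s\to0$. We also take $s\le1/2$ so small that $\xi+x\in O$ whenever $\xi\in O'$ and $\|x\|\le2s$.

Finally, let $m_h(\xi)$ be the supremum of the Lebesgue averages of $1_O\|D_h-D\|^{k+1}$ over balls in $\xi+X$ with center $\xi$ and radius at most one. On almost every slice, Morrey's inequality gives

$$\|(\Psi_h-\Psi)(\xi+x)-(\Psi_h-\Psi)(\xi)\|\le c\,m_h(\xi)^{1/(k+1)}\|x\|$$

for $\xi\in O'$ and $x\in X$ with $\|x\|\le s$. On bounded subsets of $X$, the density $g$ is bounded above and away from zero. The weak type inequality for the maximal function, Fubini's theorem and Theorem 1 thus show that $m_h\to0$ in $\gamma$-measure on each set $\{\|P\xi\|\le t\}$, and hence on $L^2$. The set $W^3_h\subset O'$ where $c\,m_h^{1/(k+1)}>\kappa/16$ therefore has measure tending to zero.

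Almost every point of $O'$ outside these three sets is regular. We choose first $\kappa$, then $s$, and then $h_0$ small, and apply (5.2). □

### 5.2 The main result

**Theorem 2.** *Let Assumptions 1–3 hold, and let $M>0$ and $0<\delta<1$. There are constants $\alpha,r,h_0>0$, numbers $\varepsilon_h\to0$, and sets $\mathcal Y_h\subset L^2$ with*

$$\gamma(\mathcal Y_h)\ge1-\delta,\qquad0<h\le h_0,$$

*such that the following holds for $y_d\in\mathcal Y_h$. Every stationary control of $(\mathbb P)$ or of $(\mathbb P_h)$ with norm at most $M$ belongs to a pair $(\bar u,\bar u_h)$ of stationary controls of $(\mathbb P)$ and $(\mathbb P_h)$ with $\|\bar u-\bar u_h\|\le\varepsilon_h$. This pair has the following properties.*

*(i) Each member is the only stationary control of its problem within distance $r$ of itself.*

*(ii) Strict complementarity holds at $\bar u_h$, and $|\lambda_h(\bar u_h)|\ge\alpha$.*

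*(iii) The following three statements are equivalent:*

- *$\bar u$ is a local solution of $(\mathbb P)$;*
- *$\bar u_h$ is a local solution of $(\mathbb P_h)$;*
- *$\lambda_h(\bar u_h)\ge\alpha$.*

*(iv) If the statements in (iii) hold, then*

$$f(u)\ge f(\bar u)+\alpha\|u-\bar u\|^2,\qquad f_h(u_h)\ge f_h(\bar u_h)+\alpha\|u_h-\bar u_h\|^2$$

*for all controls $u$ and $u_h$ that are feasible for the respective problem and satisfy $\|u-\bar u\|\le r$ and $\|u_h-\bar u_h\|\le r$.*

*Proof.* By Lemma 1, we can choose $\Lambda\ge\|\hat y\|_Y$ such that $\|\mathcal U_h^{-1}(u)\|_Y\le\Lambda-2$ for $\|u\|\le M$ and all small $h\ge0$. Take $\kappa$ and $s$ from Lemma 8. Let $\mathcal Y_h$ be a fixed ball of measure at least $1-\delta/2$, with the exceptional set of that lemma removed.

All points $\xi$ considered below lie in a fixed bounded set. By Lemma 3, the differences $S_h-S$ and $\Psi_h-\Psi$ are bounded there by some $\eta_h\to0$. We work in the variable $y$. Lemma 1 transfers the estimates to the controls. From now on, constants may depend on $M$ and $\delta$, but not on $h$ or on $y_d\in\mathcal Y_h$.

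*Step 1: construction of the pair.* Let $\{h',h''\}=\{0,h\}$, and let $y'$ be stationary for $(\mathbb P_{h'})$ with $\|y'\|_Y\le\Lambda-2$. The associated point $\xi'$ from (3.9) lies in $O'$, so it is regular. By (5.1), the continuous map

$$x\mapsto x-D(\xi')^{-1}\big(\Psi_{h''}(\xi'+x)-y_d\big)$$

on $X$ has values of norm at most $\|x\|/8+\eta_h/\kappa$ for $\|x\|\le s$. For small $h$, it maps the ball of radius $2\eta_h/\kappa$ into itself. Brouwer's theorem gives a point $\xi''$ with

$$\Psi_{h''}(\xi'')=y_d,\qquad\|\xi''-\xi'\|\le2\eta_h/\kappa .$$

For small $h$, this point also lies in $O'$ and is regular. The point $y''=S_{h''}(\xi'')$ satisfies $\|y''-y'\|_Y\le c\eta_h$ and $\|y''\|_Y\le\Lambda-1$. By Lemma 3, it is stationary for $(\mathbb P_{h''})$.

Apply (5.1) for $\Psi$ at both $\xi'$ and $\xi''$, with $\|x\|=s$. Since $\Psi$ is Lipschitz, for small $h$ we obtain

$$\|D(\xi')-D(\xi'')\|\le\frac\kappa4+\frac cs\|\xi'-\xi''\|\le\frac\kappa2 .$$

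All eigenvalues of these matrices have modulus at least $\kappa$. Hence either both matrices are positive definite or neither is.

In Steps 2 and 3, let $\bar y$ be either member of the pair, and let $\bar\xi$ be its regular point. We suppress the index $0$ or $h$ on $F$, $K$, $R$, $S$, $\Phi$ and $\Psi$. The matrix $D(\bar\xi)$ keeps its meaning from (5.1). Fix $0<r_0<1$ such that $\rho\|PRz\|\le s$ whenever $\|z\|_Y\le r_0$.

*Step 2: an error bound and local uniqueness.* Suppose that $y\in K$ and $\ell\in Y^*$ satisfy

$$\|y-\bar y\|_Y\le r_0,\qquad(F'(y)-\ell)(w-y)\ge0\quad\text{for all }w\in K. \tag{5.3}$$

Put $x=\rho PR(y-\bar y)$, so that $\bar\xi+x=y_d+\rho PRy$. By (3.10), $y$ solves the variational inequality that defines $S(\bar\xi+x)$, perturbed by $\ell$. Thus (3.8) gives

$$\|y-S(\bar\xi+x)\|_Y\le\frac2\nu\|\ell\|_{Y^*}.$$

Using (5.1), we infer

$$\frac{7\kappa}8\|x\|\le\|\Psi(\bar\xi+x)-y_d\|=\rho\|PR(y-S(\bar\xi+x))\|\le c\|\ell\|_{Y^*}.$$

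Since $S$ is Lipschitz and $S(\bar\xi)=\bar y$, it follows that

$$\|y-\bar y\|_Y\le c\|\ell\|_{Y^*}. \tag{5.4}$$

The case $\ell=0$ proves (i).

*Step 3: local optimality.* For $x\in X$, define

$$\psi(x):=\min_{w\in K\cap\mathbb B}\ F(w)+\frac1{2\rho}\|x-\rho PR(w-\bar y)\|^2 .$$

Up to terms independent of $w$, the objective is $\Phi(w)-(\bar\xi+x,Rw)$. Its unique minimizer is $S(\bar\xi+x)$, which depends continuously on $x$. Hence $\psi$ is continuously differentiable, $\psi(0)=F(\bar y)$, and

$$\rho\nabla\psi(x)=x-\rho PR\big(S(\bar\xi+x)-\bar y\big)=\Psi(\bar\xi+x)-\Psi(\bar\xi).$$

Integrating (5.1) along a segment gives

$$\Big|\rho\big(\psi(x)-F(\bar y)\big)-\frac12(D(\bar\xi)x,x)\Big|\le\frac\kappa{16}\|x\|^2\quad\text{for }\|x\|\le s. \tag{5.5}$$

Suppose that $D(\bar\xi)$ is not positive definite. It then has an eigenvector $x$ with eigenvalue at most $-\kappa$. For small $t\ne0$, (5.5) yields

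$$F(S(\bar\xi+tx))\le\psi(tx)<F(\bar y).$$

The points $S(\bar\xi+tx)$ are feasible and tend to $\bar y$, so $\bar y$ is not a local solution.

Suppose instead that $D(\bar\xi)$ is positive definite. Let $y\in K$ with $\|y-\bar y\|_Y\le r_0$, and put $x=\rho PR(y-\bar y)$. At $w=y$, the objective defining $\psi(x)$ equals $F(y)$. By (3.8), (5.5) and the Lipschitz continuity of $S$,

$$F(y)-F(\bar y)\ge\frac\kappa{4\rho}\|x\|^2+\frac\nu4\|y-S(\bar\xi+x)\|_Y^2\ge\alpha_0\|y-\bar y\|_Y^2 \tag{5.6}$$

with a constant $\alpha_0>0$. Together with Step 1, this proves the equivalence of the first two statements in (iii). It also proves (iv).

*Step 4: the discrete second order condition.* Let $\bar y_h=S_h(\xi_h)$ be the discrete member of the pair. By (3.10), its multiplier is $\mu_h(\xi_h)$. Lemma 4 gives strict complementarity.

Equip $Z_h=Z_h(\xi_h)$ with the inner product $b_h$, and consider $N=\sqrt\rho\,PR_h:Z_h\to X$. By Lemma 4,

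$$NN^*=\rho PR_hA_h(\xi_h)R_h^*|_X=I-D_h(\xi_h).$$

Since $F_h''(\bar y_h)z^2=b_h(z,z)-\|Nz\|^2$, we obtain

$$\inf_{z\in Z_h\setminus\{0\}}\frac{F_h''(\bar y_h)z^2}{b_h(z,z)}=1-\|N\|^2=\lambda_{\min}(D_h(\xi_h)).$$

By (5.1), $\|D_h(\xi_h)-D(\xi_h)\|\le\kappa/8$. The infimum is therefore at least $7\kappa/8$ if $D(\xi_h)$ is positive definite, and at most $-7\kappa/8$ otherwise.

By (3.8) and Lemma 1, $b_h(z,z)\ge c\|\mathcal U_h'(\bar y_h)z\|^2$ with $c>0$. Identity (3.4) now gives $\lambda_h(\bar u_h)\ge\alpha$ in the first case and $\lambda_h(\bar u_h)\le-\alpha$ in the second. This proves (ii) and the remaining equivalence in (iii). □

**Remark 2.** Consider the setting of [19]: $y_c$ is constant, $\Sigma$ is the closure of an open set resolved by the meshes, and $\Sigma_h$ is its set of nodes. By (iv), Theorem 10 of [19] applies to each local solution $\bar u$ in Theorem 2. It provides discrete local solutions with error at most $ch^{2-n/2-\varepsilon}$ for small $h$, where $c$ and the threshold for $h$ may depend on $y_d$ and $\bar u$. Once this error and $\varepsilon_h$ are below $r/2$, part (i) identifies that solution with $\bar u_h$.

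### 5.3 The SQP method

We consider the SQP method in the state variable with a fixed bound $r_1$ on the step. Given $y^j$, let $y^{j+1}$ be a global minimizer of

$$\mathcal Q_j(w):=F_h'(y^j)(w-y^j)+\frac12F_h''(y^j)(w-y^j)^2$$

over all $w\in K_h$ with $\|w-y^j\|_Y\le r_1$. By (3.3), the Hessian is a compact perturbation of $\nu(\cdot,\cdot)_Y$. A minimizer thus exists whenever this set is nonempty.

If $\Delta y^j\in V_h$, a component of $w$ in $\ker R_h$ only increases $\mathcal Q_j$ and the step length. Hence $\Delta y^{j+1}\in V_h$, and the subproblems are finite-dimensional.

**Corollary 1.** *In the situation of Theorem 2, let $\bar u_h=\mathcal U_h(\bar y_h)$ be a local solution. There are $r_1,r_2,c>0$, independent of $h\le h_0$, of $y_d\in\mathcal Y_h$ and of the pair, such that $\|y^0-\bar y_h\|_Y\le r_2$ implies*

$$\|y^{j+1}-\bar y_h\|_Y\le c\|y^j-\bar y_h\|_Y^2\le\frac12\|y^j-\bar y_h\|_Y\quad\text{for all }j\ge0.$$

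*Proof.* We follow the approach of [3], using the uniform estimates (5.4) and (5.6). Write $t_j=\|y^j-\bar y_h\|_Y$ and assume $t_j\le r_2\le r_1\le r_0/2$. Then $\bar y_h$ is admissible in the subproblem, and $t_{j+1}\le2r_1$.

By Lemma 1, $F_h''$ is uniformly Lipschitz on $\mathbb B$. Taylor's formula, the inequality $\mathcal Q_j(y^{j+1})\le\mathcal Q_j(\bar y_h)$, and (5.6) give

$$\alpha_0t_{j+1}^2\le F_h(y^{j+1})-F_h(\bar y_h)\le c(t_j^3+t_{j+1}^3).$$

For small $r_1$, we obtain $t_{j+1}\le ct_j^{3/2}$. For small $r_2$, it follows that $t_{j+1}\le t_j$ and that the step bound is inactive. Thus $y^{j+1}$ satisfies (5.3) with

$$\ell=F_h'(y^{j+1})-\mathcal Q_j'(y^{j+1}),\qquad\|\ell\|_{Y^*}\le ct_j^2 .$$

Estimate (5.4) gives the first inequality. The second follows after decreasing $r_2$, and induction completes the proof. □

## 6 Generalizations and Limitations

### 6.1 Other distributions of the desired state

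Theorem 2 and Corollary 1 also hold for every probability measure that is absolutely continuous with respect to $\gamma$. Indeed, sets of sufficiently small $\gamma$-measure are then small for the new measure as well. In particular, one may condition $y_d$ to lie in an arbitrarily small ball around a prescribed function.

### 6.2 Linear state equations

If $d$ is affine in $y$, then $F_h$ is uniformly convex. The proof of Theorem 1 applies with $\rho=0$ and a different positive constant in (3.8). On $O_h$, the function $R_hS_h(y_d)$ is then the optimal state, and $\Lambda$ is arbitrary. Thus, for every direction $\theta\in L^2$, the derivative of the discrete optimal state with respect to $y_d$ converges in $C(\bar\Omega)$, in probability, to the derivative of the continuous optimal state.

### 6.3 What is not proved

The proof of Theorem 1 uses compactness, so it gives no explicit value of $h_0$. The eigenvalue test in Theorem 2 is therefore asymptotically correct, but it is not a certificate on a given mesh. The sets $\mathcal Y_h$ depend on $h$, and we do not claim that almost every desired state belongs to all of them from some mesh size on.

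Additional control bounds are not covered. They would impose conditions on $\Delta z$ in the definition of $Z_h$, and multiplication by cutoff functions does not preserve such conditions.
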